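# The Convergence Rate of AdamW on Strongly Convex Problems Is $t^{-4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast AdamW, with exact gradients and fixed weight decay, converges on smooth strongly convex functions. For all $\beta_1\le\beta_2$ and suitably decreasing learning rate and stabilizer, the squared distance from the last iterate to the $\ell_\infty$-constrained minimizer is $\mathcal O(t^{-4/3})$. The error in function value obeys the same bound. When $\beta_2>0$, no nonincreasing horizon-free schedule with $\lambda\eta_t\le(1-\beta_2)/4$ has a better worst-case exponent, even in dimension three. Sign descent with weight decay, the usual simplified model of AdamW, attains exponent 2 on the same class.

**Keywords** AdamW · Weight Decay · Preconditioning · Last-Iterate Convergence · Lower Bounds

## 1 Introduction

Training a model usually means approximately solving

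$$\min_{w\in\mathbb R^d} f(w). \tag{1}$$

Preconditioned methods such as Adam [Kingma and Ba, 2014] divide an averaged gradient $m_t$ by a diagonal matrix $D_t$ built from past gradients. AdamW [Loshchilov and Hutter, 2017] adds a regularization step that bypasses this matrix:

$$w_{t+1}=w_t-\eta_tD_t^{-1}m_t-\eta_t\lambda w_t .$$

Kreinin and Beznosikov ask how fast such methods converge, and to which solution. For a regularizer $r$ they introduce a modified objective $\tilde F=f+\tilde r$ with $\nabla\tilde r=D_t\nabla r$. They state a linear rate under strong convexity for a memoryless form of AdamW. Their argument treats $\tilde F$ as one function, although it changes with $D_t$, so it does not give a rate toward a fixed solution. Other guarantees also use a moving objective [Zhou et al., 2024], let $\lambda$ vanish with the horizon [Li et al., 2025], change the algorithm [Ding et al., 2023], or concern a continuous-time model [Wang and Ning, 2026].

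The closest earlier work is that of Xie and Li [2024]. They show that *if* full-batch AdamW with $\beta_1\le\beta_2$ converges, its limit is a KKT point of

$$\min_{\|w\|_\infty\le1/\lambda}f(w). \tag{2}$$

They also show that the condition $\beta_1\le\beta_2$ cannot be dropped. They prove a rate, $\mathcal O(1/t)$, only for memoryless methods such as sign descent with weight decay, which is the Frank–Wolfe method for (2). Frank–Wolfe on polytopes attains $\mathcal O(t^{-2})$ under strict complementarity [Wirth et al., 2023], and Harks [2026] bounds its distance to the solution by a multiple of the step size for a class of variational inequalities. These results do not cover AdamW, whose updates are not vertices of the cube and whose iterates can leave it. Chen et al. [2025] name the lack of a Lyapunov function as the obstacle.

To our knowledge, the rate at which AdamW itself solves (2) for strongly convex $f$ was unknown. Our contributions are the following.

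- **A global rate.** AdamW, with both moving averages and bias correction, solves (2) at rate $\mathcal O(t^{-4/3})$. We assume neither convergence nor strict complementarity. The proof uses a convex modified objective that does not depend on $D_t$.
- **A matching exponent.** The exponent $4/3$ is optimal for every $\beta_2>0$. Second-moment memory therefore makes AdamW polynomially slower than sign descent in the worst case.
- **The source of the error.** For a fixed function, the leading constant is bounded in proportion to the number of degenerate coordinates of the solution. If there are none, the rate is $\mathcal O(t^{-2}\log^2t)$.

## 2 Problem statement

Replacing $w$ by $\lambda w$ and $f$ by $\lambda f(\cdot/\lambda)$ leaves the gradients unchanged. We therefore take $\lambda=1$ and write $\gamma_t=\lambda\eta_t$. Operations on vectors are coordinatewise, and $0/0=0$.

> **Algorithm 1** AdamW
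>
> **Require:** $w_0$, $0\le\beta_1\le\beta_2<1$, $(\gamma_t)$, $(\epsilon_t)$; set $m_{-1}=v_{-1}=0$
>
> **for** $t=0,1,\dots$ **do**
>
> $\quad g_t=\nabla f(w_t)$
>
> $\quad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \hat m_t=m_t/(1-\beta_1^{t+1})$
>
> $\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=v_t/(1-\beta_2^{t+1})$
>
> $\quad \hat D_t=\sqrt{\hat v_t}+\epsilon_t,\qquad u_t=\hat m_t/\hat D_t$
>
> $\quad w_{t+1}=(1-\gamma_t)w_t-\gamma_tu_t$
>
> **end for**

A constant $\epsilon_t$ gives the standard implementation. It biases the limit, so we also allow $\epsilon_t\to0$. The choice $\beta_1=\beta_2=\epsilon_t=0$ is sign descent with weight decay.

Let $w^*$ solve (2), and put $f^*=f(w^*)$ and $g^*=\nabla f(w^*)$. Optimality gives $\langle g^*,w^*\rangle=-\|g^*\|_1$. Since iterates may be infeasible, we measure the error by

$$E_t=\|w_t-w^*\|^2+|f(w_t)-f^*|.$$

## 3 Theory

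**Assumption 1 (Function class).** *The function $f$ is $\mu$-strongly convex on $\mathbb R^d$, its gradient is $L$-Lipschitz, and $\|\nabla f(0)\|,\|w_0\|\le G$.*

**Assumption 2 (Schedules).** *The sequences $\gamma_t\in(0,(1-\beta_2)/4]$ and $\epsilon_t\in[0,1]$ are nonincreasing.*

The common values $\eta=10^{-3}$, $\lambda=10^{-2}$, $\beta_2=0.999$ satisfy the bound on $\gamma_t$.

Call a positive sequence $b_t$ *slow* if $b_t\ge b_{t+1}\ge b_t/(1+\gamma_t/3)$. Sums and positive multiples of slow sequences are slow, as are their powers with exponent in $[0,1]$.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $\gamma_t$ and $\sqrt{\epsilon_t}$ be slow. Let $r_t$ be any slow sequence with $r_0\ge1$ and*

$$r_t\ge\gamma_t^{2/3}+\sqrt{\epsilon_t}+\gamma_t\log(e/\epsilon_t).$$

*Then $E_t\le Cr_t^2$ for all $t$, where $C$ depends only on $\beta_1,\beta_2,d,\mu,L,G$.*

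In particular, the schedule

$$\gamma_t=\frac3{t+12/(1-\beta_2)},\qquad\epsilon_t=\gamma_t^2 \tag{3}$$

uses no information about $f$ and gives $E_t=\mathcal O(t^{-4/3})$. With the same $\gamma_t$ and a constant $\epsilon$, the error is $\mathcal O(\epsilon)$ after $\epsilon^{-3/4}$ iterations. With both sequences constant,

$$E_t=\mathcal O\big((1+\gamma/3)^{-2t}+\gamma^{4/3}+\epsilon+\gamma^2\log^2(e/\epsilon)\big).$$

Our uniform constant $C$ is exponential in $d$. For each fixed function, however, the leading constant is polynomial. Below, $C_\beta$ denotes constants depending only on $\beta_1,\beta_2$.

**Theorem 2 (Fixed function).** *Let Assumption 1 hold, use (3), and let $Z=\{i:|w_i^*|=1,\ g_i^*=0\}$. Then*

$$\limsup_{t\to\infty}t^{4/3}\|w_t-w^*\|^2\le C_\beta\,|Z|\,d^{2/3}(L/\mu)^{4/3}.$$

*If $Z=\emptyset$, then $E_t=\mathcal O(t^{-2}\log^2t)$.*

**Theorem 3 (Lower bound).** *Let $\beta_2>0$ and $w_0=0$. Let $\mathcal F$ be the class in Assumption 1 with $d=3$, $\mu=1/4$, $L=2$ and $G=3+2/(1-\beta_2)$. For all schedules satisfying Assumption 2 and every $p>4/3$,*

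$$\limsup_{t\to\infty}\ t^p\sup_{f\in\mathcal F}\|w_t-w^*\|^2=\infty .$$

Theorems 1 and 3 show that the best worst-case exponent under Assumption 2 is exactly $4/3$. Sign descent attains exponent 2 (Remark 1). Theorem 3 concerns one infinite schedule, and we do not prove it for schedules retuned to each stopping time.

The exponent has a simple informal explanation. Interior coordinates keep oscillating with amplitude $\gamma$. A degenerate coordinate at distance $s$ from the boundary then sees a gradient of size $s$ with fluctuations of size $\gamma$. The root mean square of this gradient exceeds its mean by a relative amount $\gamma^2/s^2$, so the update falls short of 1 by that amount. Weight decay balances the update when $s\approx\gamma^2/s^2$, that is, when $s^2\approx\gamma^{4/3}$.

## 4 Appendix

### 4.1 A modified objective

AdamW is hard to control in coordinates where the gradient is small. We construct an objective whose subgradient vanishes in those coordinates. Its hierarchy of subspaces is inspired by the perceptron cycling theorem [Block and Levin, 1970].

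**Lemma 1.** *Under Assumption 1 there are convex functions $\tilde F_\rho$, nondecreasing in $\rho>0$, with*

$$f\le\tilde F_\rho\le f+\frac{(1+8L/\mu)^d}{2L}\rho^2 .$$

*At each $w$, the function $\tilde F_\rho$ has a subgradient $z$ such that, for every $i$,*

$$z_i=0\qquad\text{or}\qquad|z_i|\ge2\big(\|z-\nabla f(w)\|+\rho\big).$$

*Proof.* For $I\subseteq\{1,\dots,d\}$, let $P_Iw$ minimize $f$ over the points that agree with $w$ outside $I$. Put $f_I(w)=f(P_Iw)$. The vector $z=\nabla f(P_Iw)$ vanishes on $I$. Hence $f_I(w')\ge f_I(w)+\langle z,w'-w\rangle$ for all $w'$, so $f_I$ is convex with subgradient $z$.

Define $a_0=0$, $a_{k+1}=a_k+\frac2\mu(1+\sqrt{2La_k})^2$, and

$$\tilde F_\rho(w)=\max_I\big(f_I(w)+a_{|I|}\rho^2\big).$$

The stated bounds follow from $f_I\le f_\emptyset=f$ and $a_{k+1}\le(1+8L/\mu)a_k+4/\mu$.

Let $I$ attain the maximum at $w$, and let $k=|I|$. Then $z=\nabla f(P_Iw)$ is a subgradient of $\tilde F_\rho$. Smoothness, convexity and comparison with $\emptyset$ give

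$$\|z-\nabla f(w)\|^2/(2L)\le f(w)-f_I(w)\le a_k\rho^2 .$$

For $i\notin I$, strong convexity and comparison with $I\cup\{i\}$ give

$$z_i^2/(2\mu)\ge f_I(w)-f_{I\cup\{i\}}(w)\ge(a_{k+1}-a_k)\rho^2 .$$

Thus $|z_i|\ge2\rho(1+\sqrt{2La_k})$, which proves the claim. ∎

### 4.2 One coordinate of the update

Fix a coordinate, and set $g_t=0$, $\epsilon_t=\epsilon_0$ for $t<0$. Write $\mathsf A[b]_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jb_{t-j}$, so that $m_t=\mathsf A[g]_t$. Define

$$D_t=\sqrt{v_t}+\epsilon_t,\qquad\bar u_t=m_t/D_t,\qquad W_t=\mathsf A[D]_t,$$

$$\tau=\frac{\beta_2-\beta_1}{(1-\beta_1)(1-\beta_2)},\qquad\ell_t=\tau\log\frac{W_t}{W_{t-1}},\qquad\Delta_t=1+\ell_t-\operatorname{sign}(g_t)\bar u_t .$$

Jensen's inequality gives $m_t^2\le\frac{1-\beta_1}{1-\beta_2}v_t$. Consequently

$$|\bar u_t|\le C_\beta,\qquad|u_t-\bar u_t|\le C_\beta\beta_2^t. \tag{4}$$

Put $\xi=(1+(1-\beta_2)/12)^2$, and note that $\beta_2\xi^2<1$.

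Xie and Li [2024] bound the average update using logarithms of $v_t$. The next lemma refines their idea by estimating the remainder from both sides.

**Lemma 2.** *Suppose that $\epsilon_k\ge\beta_2\epsilon_{k-1}$ for all $k$, and that $D_t,W_{t-1}>0$.*

*(a) We have*

$$1+\ell_t-|\bar u_t|\ge\frac{\beta_2(1-\beta_2)}2\cdot\frac{(|g_t|-\sqrt{v_{t-1}})^2}{D_t^2}.$$

*(b) Suppose that $|g_{t-j}-g_t|\le j\xi^jh$ and $\epsilon_{t-j}\le\xi^j\epsilon_t$ for all $j\ge0$, where $h>0$. Then $\big|W_{t-1}-|g_t|\big|\le C_\beta(h+\epsilon_t)$. If $|g_t|/(h+\epsilon_t)$ exceeds a sufficiently large $C_\beta$, then also*

$$\Delta_t\le C_\beta\big(h^2/g_t^2+\epsilon_t/|g_t|\big).$$

*Proof.* Write $(1-\beta_2)|g_k|=D_k-\beta_2D_{k-1}-e_k$. Then $e_k=e_k^0+\epsilon_k-\beta_2\epsilon_{k-1}$, where

$$e_k^0=\sqrt{v_k}-\beta_2\sqrt{v_{k-1}}-(1-\beta_2)|g_k|=\frac{\beta_2(1-\beta_2)(|g_k|-\sqrt{v_{k-1}})^2}{\sqrt{v_k}+\beta_2\sqrt{v_{k-1}}+(1-\beta_2)|g_k|}. \tag{5}$$

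Apply $\mathsf A$ and use $W_t=\beta_1W_{t-1}+(1-\beta_1)D_t$. This gives the identity

$$1+\ell_t-\frac{\mathsf A[|g|]_t}{D_t}=\tau\,\varphi\Big(\frac{D_t}{W_{t-1}}\Big)+\frac{\mathsf A[e]_t}{(1-\beta_2)D_t}, \tag{6}$$

where $\varphi(x)=\log(\beta_1+(1-\beta_1)x)-(1-\beta_1)(1-1/x)$. Concavity of the logarithm and $\log x\ge1-1/x$ show that $\varphi\ge0$. Also $\varphi(1)=\varphi'(1)=0$.

(a) All $e_k$ are nonnegative, so $\mathsf A[e]_t\ge(1-\beta_2)e_t^0$. At $k=t$, the denominator in (5) is at most $2D_t$. Since $|m_t|\le\mathsf A[|g|]_t$, the claim follows from (6).

(b) By Minkowski's inequality and $\beta_2\xi^2<1$, the numbers $|g_{t-j}|$, $\sqrt{v_{t-j}}$ and $\sqrt{v_{t-j-1}}$ lie within $d_j=C_\beta(1+j)\xi^jh$ of $|g_t|$. Hence $D_t$ and $W_{t-1}$ lie within $C_\beta(h+\epsilon_t)$ of $|g_t|$.

Under the additional hypothesis, $D_t\ge|g_t|/2$, and the $\varphi$-term in (6) is at most $C_\beta(h+\epsilon_t)^2/g_t^2$.

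Next, $e^0_{t-j}\le8d_j^2/|g_t|$. This follows from (5) if $d_j\le|g_t|/2$, and from $e^0_{t-j}\le2d_j$ otherwise. Thus $\mathsf A[e]_t\le C_\beta(h^2/|g_t|+\epsilon_t)$.

Finally, $|g_k|-\operatorname{sign}(g_t)g_k\le(g_k-g_t)^2/(2|g_t|)$ for every $k$. Therefore

$$\mathsf A[|g|]_t-\operatorname{sign}(g_t)m_t\le C_\beta h^2/|g_t|.$$

Combining these bounds with (6) proves (b). ∎

### 4.3 Proof of Theorem 1

Put $R_t=\|w_t-w^*\|$, $S_t=R_t+r_t$ and $\sigma_t=\operatorname{sign}(g_t)$. Steps 1–3 use the lower bound on $r_t$ only through

$$r_t\ge\sqrt{\epsilon_t}+\gamma_t\log(e/\epsilon_t). \tag{7}$$

By (4), the iterates and gradients are bounded by $C$, and $\|w_{t+1}-w_t\|\le C\gamma_t$. Slowness then shows that the hypotheses of Lemma 2(b) on past values hold in each coordinate with

$$h_t=C(\gamma_t+\xi^{-t}).$$

The term $\xi^{-t}$ covers the indices $j>t$. Since $r_t$ is slow and $r_0\ge1$, we have $\xi^{-t/2}\le\min\{1,r_t\}$. In particular $h_t+\epsilon_t\le Cr_t$.

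**Step 1: removing the logarithmic term.** Call a quantity $b_{t,i}$ *negligible* if

$$|b_{t,i}|\le Cr_t\qquad\text{and}\qquad|g_i^*|\,|b_{t,i}|\le Cr_tS_t .$$

Then also $|g_{t,i}||b_{t,i}|\le Cr_tS_t$, because $|g_{t,i}-g_i^*|\le LR_t$. By (4) and $\beta_2^t\le\xi^{-2t}$, the difference $u_t-\bar u_t$ is negligible.

Define

$$c_{t,i}=\gamma_t\tau\log\frac{W_{t-1,i}}{|g_i^*|+\epsilon_t}.$$

Since $\epsilon_t\le W_{t-1,i}\le C$, (7) gives $|c_{t,i}|\le Cr_t$. By Lemma 2(b), the numerator and denominator differ by at most $C'S_t$ for some constant $C'$. If $|g_i^*|\ge2C'S_t$, then $|g_i^*||c_{t,i}|\le C\gamma_tS_t$. Otherwise $|g_i^*||c_{t,i}|\le Cr_tS_t$ directly. So $c_t$ is negligible. As $S_{t+1}\le CS_t$, so is $c_{t+1}$.

A direct computation gives

$$\frac{c_{t+1}-(1-\gamma_t)c_t}{\gamma_t}=\ell_t+c_t-\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)c_{t+1}+\tau\log\frac{|g^*|+\epsilon_t}{|g^*|+\epsilon_{t+1}} .$$

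By slowness, $1/\gamma_{t+1}-1/\gamma_t\in[0,1/3]$, and the last term lies between $0$ and $\tau\gamma_t\epsilon_{t+1}/(|g^*|+\epsilon_{t+1})$. Hence

$$c_{t+1}-(1-\gamma_t)c_t=\gamma_t(\ell_t+\text{negligible}). \tag{8}$$

**Step 2: infeasibility.** Let $B_t=-\langle g^*,w_t-w^*\rangle-\sum_i|g_i^*|c_{t,i}$. By $\langle g^*,w^*\rangle=-\|g^*\|_1$, (8) and Lemma 2(a),

$$B_{t+1}-(1-\gamma_t)B_t\le\gamma_t\sum_i|g_i^*|\big(|\bar u_{t,i}|-1-\ell_{t,i}\big)+C\gamma_tr_tS_t\le C\gamma_tr_tS_t. \tag{9}$$

**Step 3: descent.** Define

$$\tilde w_t=w_t+\sigma_t\odot c_t,\qquad\rho_t=Kr_t,\qquad A_t=\tilde F_{\rho_t}(\tilde w_t)-f^* .$$

Choose the constant $K$ so large that $\|\nabla f(\tilde w_{t+1})-g_t\|\le\rho_t$, that $\|g_{t+1}-g_t\|<\rho_t$, and that Lemma 2(b) bounds $\Delta_{t,i}$ whenever $|g_{t,i}|\ge\rho_t$. The constants introduced so far do not depend on $K$.

Let $z$ be the subgradient of $\tilde F_{\rho_t}$ at $\tilde w_{t+1}$ given by Lemma 1. If $z_i\ne0$, then $|z_i-g_{t,i}|\le|z_i|/2$. It follows that $|g_{t,i}|\ge|z_i|/2\ge\rho_t$ and $\sigma_{t,i}=\sigma_{t+1,i}=\operatorname{sign}z_i$. For these coordinates, (8) gives

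$$z_i\big(\tilde w_{t+1}-(1-\gamma_t)\tilde w_t-\gamma_tw^*\big)_i=\gamma_t|z_i|\big(\Delta_{t,i}-1-\sigma_{t,i}w_i^*+\text{negligible}\big).$$

The subgradient inequality and convexity give

$$\tilde F_{\rho_t}(\tilde w_{t+1})\le(1-\gamma_t)\tilde F_{\rho_t}(\tilde w_t)+\gamma_t\tilde F_{\rho_t}(w^*)+\langle z,\tilde w_{t+1}-(1-\gamma_t)\tilde w_t-\gamma_tw^*\rangle . \tag{10}$$

Since $\rho_{t+1}\le\rho_t$ and $\tilde F_{\rho_t}(w^*)\le f^*+Cr_t^2$, we obtain

$$A_{t+1}\le(1-\gamma_t)A_t+C\gamma_tr_tS_t+2\gamma_t\sum_{i:|g_{t,i}|\ge\rho_t}|g_{t,i}|\big(\Delta_{t,i}-1-\sigma_{t,i}w_i^*\big)_+ . \tag{11}$$

Convexity of $f$ and negligibility of $c_t$ also give

$$f(w_t)-f^*\le A_t+Cr_tS_t,\qquad-\langle g^*,w_t-w^*\rangle\le B_t+Cr_tS_t. \tag{12}$$

Adding these inequalities and using strong convexity,

$$\tfrac\mu2R_t^2\le A_t+B_t+Cr_tS_t. \tag{13}$$

**Step 4: conclusion.** Now use $r_t\ge\gamma_t^{2/3}$, which gives $h_t^2\le Cr_t^3$. Since $1+\sigma_{t,i}w_i^*\ge0$, Lemma 2(b) bounds every summand in (11) by $C(h_t^2/r_t+\epsilon_t)\le Cr_t^2$.

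A slow sequence satisfies $b_{t+1}^2\ge(1-2\gamma_t/3)b_t^2$. By induction,

$$X_0\le3Mb_0^2\ \text{ and }\ X_{t+1}\le(1-\gamma_t)X_t+M\gamma_tb_t^2\quad\Longrightarrow\quad X_t\le3Mb_t^2. \tag{14}$$

Fix $T$ and let $M=\max_{t\le T}S_t/r_t\ge1$. We have $A_0,B_0\le Cr_0^2$, so (9), (11) and (14) yield $A_t,B_t\le CMr_t^2$ for $t\le T$. Then (13) gives $(M-1)^2\le CM$. Thus $M\le C$, independently of $T$, and $R_t\le Cr_t$.

Finally, (12) and $f(w_t)-f^*\ge\langle g^*,w_t-w^*\rangle$ give $|f(w_t)-f^*|\le Cr_t^2$. ∎

**Remark 1.** Consider sign descent started in the cube, with $\gamma_t$ from (3). Take $\tilde w_t=w_t$ and $\rho_t=2L\sqrt d\,\gamma_t$. Then $u_{t,i}=\operatorname{sign}z_i$ whenever $z_i\neq0$, so the inner product in (10) is nonpositive. Hence $A_{t+1}\le(1-\gamma_t)A_t+C\gamma_t^3$. The iterates are feasible, so (14) gives $E_t=\mathcal O(t^{-2})$ uniformly over the class. We record this only for comparison; see the Frank–Wolfe results cited in Section 1.

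### 4.4 Proof of Theorem 2

Here $C$ may depend on $f$. Apply Steps 1–3 with $r_t=C\gamma_t\log(e/\gamma_t^2)$. This sequence is slow, and for large $C$ it satisfies (7) and $r_0\ge1$.

In the sum in (11) we have $\Delta_{t,i}\le C/K$, with $C$ independent of $K$. Choose $K$ so that this is smaller than every positive number among the $1\pm w_i^*$. Only coordinates with $w_i^*=-\sigma_{t,i}$ then contribute. Each contributes

$$|g_{t,i}|\Delta_{t,i}\le C(r_t^2/|g_{t,i}|+\epsilon_t).$$

If $g_i^*\ne0$, this is at most $Cr_tS_t$. Indeed, either $|g_{t,i}|\ge|g_i^*|/2$, or else $R_t\ge|g_i^*|/(2L)$ and we use $|g_{t,i}|\ge Kr_t$. When $Z=\emptyset$, the argument following (14) therefore gives $E_t\le Cr_t^2$, which is the second claim.

Now let $i\in Z$, and put $\Delta^*_{t,i}=1+\ell_{t,i}+w_i^*\bar u_{t,i}$. This is nonnegative by Lemma 2(a), and it equals $\Delta_{t,i}$ whenever $i$ contributes.

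By Theorem 1, $w_t\to w^*$. So for large $t$, Lemma 2(b) applies with $h=C_\beta L\sqrt d\,\gamma_t$. For $j\le t/2$ this follows from $\|w_{k+1}-w_k\|\le C_\beta\sqrt d\,\gamma_k$, and for $j>t/2$ from $\xi^{t/2}\gamma_t\to\infty$. Since $g_{t,i}\to0$, eventually $\epsilon_t|g_{t,i}|\le h^2$. Thus $g_{t,i}^2\Delta_{t,i}\le C_\beta h^2$, and the contribution of $i$ is at most

$$C_\beta L\sqrt d\,\gamma_t\sqrt{\Delta^*_{t,i}} .$$

Fix $T$ and let $\omega_t=\gamma_t\prod_{t<k<T}(1-\gamma_k)$. By (14), $\sum_{t<T}\omega_tb_t^2\le3b_T^2$ for every slow $b_t$. By (8), the quantity $s_t=1-w_i^*w_{t,i}+c_{t,i}$ satisfies

$$s_{t+1}=(1-\gamma_t)s_t+\gamma_t\big(\Delta_{t,i}^*+\mathcal O(r_t)\big).$$

Therefore

$$\sum_{t<T}\omega_t\Delta^*_{t,i}\le|w_{T,i}-w_i^*|+\mathcal O(r_T).$$

Now unroll (9) and (11). Theorem 1 gives $r_tS_t=\mathcal O(\gamma_t^{3/2})$, and any fixed number of initial terms contributes $\mathcal O(T^{-3})$. By (13) and Cauchy–Schwarz,

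$$\tfrac\mu2R_T^2\le C_\beta L\sqrt d\,\gamma_T\sum_{i\in Z}|w_{T,i}-w_i^*|^{1/2}+o(\gamma_T^{4/3}).$$

The sum is at most $|Z|^{3/4}R_T^{1/2}$. Dividing by $\gamma_T^{4/3}$ gives

$$\limsup_{T\to\infty} R_T/\gamma_T^{2/3}\le\big(C_\beta\sqrt d\,|Z|^{3/4}L/\mu\big)^{2/3},$$

which is the first claim. ∎

### 4.5 Proof of Theorem 3

Adam is known to oscillate near minimizers [Bock and Weiß, 2019; Cohen et al., 2022]. We must force frequent oscillation for every schedule. To do so we build the function along the trajectory, in the manner of a resisting oracle [Nemirovski and Yudin, 1983].

Suppose, for contradiction, that $\sup_{f\in\mathcal F}\|w_t-w^*\|=\mathcal O(t^{-p/2})$. Fix $q$ with $2/3<q<\min\{p/2,1\}$. For large $T$, put

$$\nu=T^{-q},\qquad\Gamma_T=\sum_{t<T}\gamma_t,\qquad H=\frac2{1-\beta_2}.$$

Constants $c,C>0$ below do not depend on $T$. Write $w=(x,s-1,y)$ and define

$$Q(w)=\tfrac12(x^2+xs+s^2)+\nu s+\tfrac12(y-H)^2 .$$

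Its Hessian has eigenvalues $1/2$, $1$, $3/2$. Its minimizer on the cube has $x=s=0$ and $y=1$.

**Step 1: the third coordinate separates the iterates.** We claim that

$$y_{t+1}-y_t\ge\tfrac12\gamma_te^{-4\Gamma_t},\qquad1-y_t\ge\prod_{k<t}(1-\gamma_k). \tag{15}$$

Let $V_t=-u_{t,3}$ and $a_t=V_t-y_t$. Then $y_{t+1}=y_t+\gamma_ta_t$ and $a_0\ge1/2$. Put

$$\omega=\frac{2\beta_2}{1+\beta_2},\qquad\bar\gamma_t=(1-\omega)\sum_{j=0}^t\omega^j\gamma_{t-j}\le\gamma_0 .$$

We show by induction that $y_t$ increases, stays below 1, and satisfies $a_{t+1}\ge(1-\gamma_t-\bar\gamma_t)a_t$. This last factor is at least $(1+\beta_2)/2$.

Assume these statements up to time $t$. Then $a_t>0$, so $y_{t+1}>y_t$. The positive numbers $H-y_k$, $k\le t$, decrease. Their $\beta_1$-average is thus at most their $\beta_2$-average, which is at most the corresponding root mean square. Hence $V_t\le1$, and $1-y_{t+1}\ge(1-\gamma_t)(1-y_t)>0$.

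Also $H-1\le\hat D_{t+1,3}\le\hat D_{t,3}$ and $-\hat m_{t+1,3}\ge H-y_{t+1}$. The total weight in $\hat m_t$ of gradients of age at least $j$ is at most $\beta_2^j$. Therefore

$$V_t-V_{t+1}\le\frac1{H-1}\sum_{j=0}^t\beta_2^j\gamma_{t-j}a_{t-j}\le\bar\gamma_ta_t,$$

where we used $a_{t-j}\le(2/(1+\beta_2))^ja_t$ and $1/(H-1)=1-\omega$. This completes the induction. Since $\sum_{k<t}\bar\gamma_k\le\Gamma_t$ and $1-b\ge e^{-2b}$ on $[0,1/2]$, (15) follows.

**Step 2: admissible perturbations.** Put $\varrho=\gamma_Te^{-4\Gamma_T}/6$ and $\delta=c_0\varrho$, where $c_0$ is a small absolute constant. A *perturbed run* is Algorithm 1 with gradients $\nabla Q(w_t)+(\pi_t,0,0)$. Here $|\pi_t|\le\delta$ for $1\le t<T$, and $\pi_t=0$ otherwise.

Let $\chi$ be a smooth function supported in the unit ball and equal to 1 near the origin. Given a perturbed run, define

$$f(w)=Q(w)+\sum_t\pi_t\,(x-x_t)\,\chi\big((w-w_t)/\varrho\big).$$

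By (15), the supports of the added terms are disjoint, and each avoids $w^*$ and all other iterates. Each term has Hessian norm at most $1/4$ when $c_0$ is small. Thus $f\in\mathcal F$, it has the same constrained minimizer as $Q$, and the perturbed run is exactly AdamW on $f$.

Our supposition now gives, uniformly over perturbed runs,

$$|x_t|+|s_t|=o(\nu)\qquad(t\ge T/4). \tag{16}$$

In Steps 3 and 4 we assume that $\gamma_T\ge T^{-13/12}$.

**Step 3: oscillation must be rare.** Consider the second coordinate. Its gradient is $g_{t,2}=\nu+s_t+x_t/2$, which equals $\nu(1+o(1))$ for $t\ge T/4$.

Apply Lemma 2(a) to this gradient sequence with stabilizer zero. Earlier gradients are bounded, so $m_t$, $\sqrt{v_t}$ and $W_t$ all equal $\nu(1+o(1))$ for $t\ge T/2-1$. Restoring the stabilizer and using (4), we get for $t\ge T/2$

$$1-u_{t,2}\ge-\ell_t+c\,\frac{(g_{t,2}-\sqrt{v_{t-1,2}})^2}{\nu^2}+c\min\{1,\epsilon_t/\nu\}-C\beta_2^t .$$

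This is where $\beta_2>0$ is needed.

On the other hand, $1-u_{t,2}=s_t+(s_{t+1}-s_t)/\gamma_t$. Summation by parts and (16) bound its sum over $T/2\le t\le T$ by $\nu T+2\nu/\gamma_T$. The terms $\ell_t$ telescope to $o(1)$, and $\nu T\ge1$. Hence

$$\sum_{T/2\le t\le T}\left[\frac{(g_{t,2}-\sqrt{v_{t-1,2}})^2}{\nu^2}+\min\{1,\epsilon_t/\nu\}\right]\le C\nu\Big(T+\frac1{\gamma_T}\Big). \tag{17}$$

Since $\epsilon_t$ is nonincreasing, for $t\ge3T/4$ we obtain

$$\epsilon_t\le C\nu^2T^{1/12}\le CT^{-5/4}. \tag{18}$$

For such $t$ it follows that $u_{t,2}=1+o(1)$ and $|s_{t+1}-s_t|=o(\gamma_t)$.

Let $\theta=(1-\beta_1)(1-\sqrt{\beta_2})/4$. Call a step $t\in[3T/4,T)$ *active* if $|u_{t,1}|>\theta$. At an active step, $|x_{t+1}-x_t|\ge(\theta-o(1))\gamma_t$, so $|g_{t+1,2}-g_{t,2}|\ge\theta\gamma_T/4$.

Because $\sqrt{v_{t,2}}$ lies between $\sqrt{v_{t-1,2}}$ and $g_{t,2}$,

$$|g_{t+1,2}-g_{t,2}|\le|g_{t+1,2}-\sqrt{v_{t,2}}|+|g_{t,2}-\sqrt{v_{t-1,2}}|.$$

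By (17), the number $N$ of active steps in any perturbed run therefore satisfies

$$N\gamma_T^2\le C\nu^3(T+1/\gamma_T). \tag{19}$$

**Step 4: oscillation can be forced.** Put

$$n_1=\lceil C_1\log T\rceil,\qquad n=n_1+\lceil C_1(1+\Gamma_T/\log T)\rceil,$$

with $C_1$ a large constant. Then $n=o(T)$. We show that any block of $n$ consecutive steps in $[3T/4,T)$ can be made to contain an active step, whatever perturbations preceded it. In this step, unmarked gradients and moments refer to the first coordinate.

Bias correction gives $\hat m_t=b\hat m_{t-1}+(1-b)g_t$ for some $b\in[0,\beta_1]$, and $\hat v_t\le\beta_2\hat v_{t-1}+g_t^2$. If steps $t-1$ and $t$ are both inactive, then

$$|g_t|\le\frac\theta{1-\beta_1}(\hat D_t+\hat D_{t-1}),\qquad\hat D_t\le\sqrt{\beta_2}\,\hat D_{t-1}+|g_t|+\epsilon_t .$$

By the choice of $\theta$, this yields $\hat D_t\le(1-c)\hat D_{t-1}+2\epsilon_t$. After $n_1$ inactive steps, (18) therefore gives $\hat D_t\le CT^{-5/4}$ for as long as inactivity lasts.

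Let $t_1$ be the step $n_1$ positions after the start of the block. Compare two continuations of the run. The first has no further perturbation. The second, marked by primes, has only $\pi_{t_1}=\delta$. Suppose that neither has an active step in the block.

Let $J_t=|g'_t-g_t|$, so that $J_t=0$ for $t<t_1$ and $J_{t_1}=\delta$. We prove by induction that, for $t\ge t_1$ in the block,

$$|s'_{t+1}-s_{t+1}|\le|x'_{t+1}-x_{t+1}|,\qquad J_{t+1}\ge T^{1/7}J_t . \tag{20}$$

The iterates agree up to time $t_1$, and $g_k=x_k+s_k/2$ afterwards in both runs. So the induction hypothesis gives

$$|s_k'-s_k|\le|x_k'-x_k|\le2J_k\quad(k\le t),\qquad J_k\le T^{-1/7}J_t\quad(k<t).$$

Thus $|\hat m_t'-\hat m_t|\ge(1-\beta_1-T^{-1/7})J_t$, and Minkowski's inequality gives $|\hat D_t'-\hat D_t|\le J_t$. In each coordinate we have the identity

$$\hat D_t'(u_t'-u_t)=(\hat m_t'-\hat m_t)-u_t(\hat D_t'-\hat D_t).$$

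In the first coordinate $|u_{t,1}|\le(1-\beta_1)/4$, so $|u'_{t,1}-u_{t,1}|\ge cT^{5/4}J_t$. In the second coordinate, all gradient differences so far are at most $3J_t$, and the denominator is $\nu(1+o(1))$. So $|u'_{t,2}-u_{t,2}|\le CJ_t/\nu\le CTJ_t$. Consequently

$$|x'_{t+1}-x_{t+1}|\ge(c\gamma_tT^{5/4}-2)J_t,\qquad|s'_{t+1}-s_{t+1}|\le(C\gamma_tT+2)J_t .$$

Since $\gamma_tT^{5/4}\ge T^{1/6}$, these bounds prove (20) for large $T$.

It follows that $J_{t_1+k}\ge T^{k/7}\delta$ throughout the rest of the block. But $\log(1/\delta)\le C\log T+4\Gamma_T$, while $J_t\le1$ by (16). For large $C_1$ this is a contradiction, so one of the two continuations has an active step.

Choosing such a continuation in each successive block gives a perturbed run with $N\ge T/(8n)$.

**Step 5: conclusion.** Let $\kappa=3q-2\in(0,1)$ and $a=T\gamma_T$. Step 4 and (19) give $\min\{a^2,a^3\}\le CnT^{-\kappa}$. Hence $a\le C\sqrt n\,T^{-\kappa/3}$, and

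$$\gamma_T\le CT^{-1-\kappa/12}\sqrt{1+\Gamma_T}.$$

This also holds when $\gamma_T<T^{-13/12}$, so it holds for all large $T$. The increments of $\sqrt{1+\Gamma_T}$ are therefore summable, and $\sum_t\gamma_t<\infty$.

By (15), $1-y_t$ then stays bounded away from zero. This contradicts the supposed convergence to $w^*$. ∎

## References

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 1970.

S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. In *ICANN*, 2019.

L. Chen, J. Li, K. Liang, B. Su, C. Xie, N. W. Pierse, C. Liang, N. Lao, and Q. Liu. Cautious weight decay. *arXiv:2510.12402*, 2025.

J. Cohen et al. Adaptive gradient methods at the edge of stability. *arXiv:2207.14484*, 2022.

K. Ding, N. Xiao, and K.-C. Toh. Adam-family methods with decoupled weight decay in deep learning. *arXiv:2310.08858*, 2023.

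T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. *arXiv:2610.17127*, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *arXiv:1412.6980*, 2014.

M. Kreinin and A. Beznosikov. Methods with preconditioning with weight decay regularization. Preprint.

H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv preprint, 2025.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *arXiv:1711.05101*, 2017.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Wang and N. Ning. On the convergence of continuous-time AdamW. *arXiv:2611.20437*, 2026.

E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. In *AISTATS*, 2023. arXiv:2205.12838.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In *ICML*, 2024. arXiv:2404.04454.

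P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. *IEEE TPAMI*, 2024.
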